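# Recall Guarantees for Incomplete Ontology Reasoners: A Gap Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoner that fails a completeness test loses some answer, but the failure does not tell us what share of the answers it may lose. We study *worst-case recall*: the largest fraction of the certain answers to a query $\mathcal Q$ that a reasoner returns on every data set consistent with an ontology $\mathcal T$. We consider sound, monotonic and strongly faithful reasoners, and queries and ontologies that mention no individuals.

Our main result is a gap theorem for the case where $\mathcal Q$ and $\mathcal T$ can be rewritten into a union of conjunctive queries. If a reasoner fails $f$ of the tests obtained from the rewriting, then its worst-case recall is either $0$ or at least $1/(f+1)$. Which case holds depends only on the set of failed tests. For unary queries, only the values $0$ and $1$ occur. For binary queries, two more tests per failure decide between the two cases.

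The value itself is out of reach, already for binary queries over a one-axiom ontology. Finite testing cannot estimate it within any constant factor independent of the query. Moreover, no algorithm approximates it to a prescribed precision, even for the reasoner that simply ignores the ontology. The latter proof uses the undecidability result behind the refutation of the Aldous–Lyons conjecture. For queries of unbounded arity, the recent undecidability of bag containment implies that even the alternative in the gap theorem is undecidable.

## 1. Introduction

Applications that query large data sets through an ontology often rely on reasoners that trade completeness for speed. Cuenca Grau, Motik, Stoilos, and Horrocks (2012) showed how to find out whether this trade costs anything for a given query $\mathcal Q$ and ontology $\mathcal T$. Each rule of a rewriting of $\mathcal Q$ and $\mathcal T$ into a union of conjunctive queries (UCQ) is turned into a small data set. Under natural assumptions, a reasoner that handles these data sets correctly is complete on all data sets.

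In their experiments, many reasoners fail some of the tests. The developer of an application that tolerates missing answers would then like a weaker promise, such as 'at least half of the answers are returned, whatever the data'. Existing measures do not provide one. Stoilos, Cuenca Grau, and Horrocks (2010) and Cuenca Grau et al. (2012) report the proportion of answers obtained on the tests themselves. Rudolph, Tserendorj, and Hitzler (2008) measure the error of a reasoner under a distribution of inputs. PAGOdA (Zhou, Cuenca Grau, Nenov, Kaminski, & Horrocks, 2015) computes lower and upper bounds on the answers for one given data set.

In this paper, we ask when a reasoner that fails some tests still returns a fixed fraction of the answers on *every* consistent data set, and whether that fraction can be determined. To our knowledge, this question has not been considered before. All our results assume that $\mathcal Q$ and $\mathcal T$ mention no individuals, and that the reasoner is sound, monotonic and strongly faithful.

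In Section 3 we study when a guarantee exists. For unary queries, a reasoner that misses any answer has worst-case recall $0$. For higher arities the situation is different, and a reasoner can fail fifteen of sixteen tests and still offer a guarantee. We prove that, for UCQ-rewritable inputs, the outcome of the finite completeness test determines whether a guarantee exists. If one does and $f$ tests are failed, the recall is at least $1/(f+1)$. Otherwise, it decays polynomially on a family of data sets. For binary queries, we turn this into an effective test.

In Section 4 we study the size of the guarantee. For each $f$, we exhibit a reasoner that fails $f$ tests and has recall at least $1/(1+\sqrt{2f})$, although no finite set of observations certifies more than $1/(f+1)$. We then show that the recall for a binary query is not computable, even if the reasoner is known. For this we use the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick (2024).

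The closest technical work compares query results under bag semantics. This is undecidable for UCQs (Ioannidis & Ramakrishnan, 1995) and for conjunctive queries with a multiplicative constant (see Marcinkowski & Ostropolski-Nalewaja, 2025). It was recently shown undecidable for plain conjunctive queries (Konstantinidis, Li, & Mogavero, 2026; arXiv:2612.24918). These results count assignments to all variables of a query. They yield a short corollary for unbounded arity (Section 4.3), whereas Sections 4.1 and 4.2 need only two answer variables. Our use of direct powers is the tensor power trick, familiar from homomorphism domination (Kopparty & Rossman, 2011). Other borrowed ideas are credited where they are used.

## 2. Preliminaries

We use the framework of Cuenca Grau et al. (2012) and recall the parts that we need.

### 2.1 Queries and Reasoners

A *TBox* $\mathcal T$ is a finite set of function-free first-order sentences, and an *ABox* $\mathcal A$ is a finite set of facts, whose individuals form the set $\mathsf{ind}(\mathcal A)$. Equality, if used, is an ordinary predicate axiomatised in $\mathcal T$. We call $\mathcal A$ *consistent* if $\mathcal T\cup\mathcal A$ is satisfiable.

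A *UCQ* $\mathcal Q$ is a finite set of safe datalog rules that have a query predicate $Q$ in their heads and not in their bodies. Its arity is the arity $k\ge1$ of $Q$. Throughout, TBoxes, queries and rewritings mention no individuals. With $\mathcal Q$ and $\mathcal T$ understood, let
$$\mathsf{cert}(\mathcal A)=\{\vec a\in\mathsf{ind}(\mathcal A)^k \mid \mathcal T\cup\mathcal A\cup\mathcal Q\models Q(\vec a)\}.$$

An *abstract reasoner* $\mathsf{ans}$ is a computable function that, given a UCQ, a TBox and an ABox, either reports inconsistency or returns a finite set of tuples. We write $\mathsf{ans}(\mathcal A)$ for the tuples in $\mathsf{ind}(\mathcal A)^k$ returned on $\mathcal Q$, $\mathcal T$ and $\mathcal A$. We call the reasoner *standard* if it has the following properties for $\mathcal Q$ and $\mathcal T$.

- *Soundness:* all reports of inconsistency and all returned tuples are correct.
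- *Monotonicity:* adding facts preserves a report of inconsistency, and it preserves each returned tuple unless it leads to such a report.
- *Strong faithfulness:* the same holds for applying a possibly noninjective renaming of individuals to the ABox and to the tuple.

The standard reasoners are thus the sound members of the class $\mathcal C_s^{\mathcal Q,\mathcal T}$ of Cuenca Grau et al. They include all sound reasoners that compute certain answers w.r.t. some individual-free first-order theory depending only on $\mathcal T$; such reasoners are *first-order reproducible*. An example is $\mathsf{rdf}$, which evaluates $\mathcal Q$ over $\mathcal A$ and ignores $\mathcal T$.

### 2.2 Homomorphisms and Patterns

A *homomorphism* $h:\mathcal A\to\mathcal B$ is a map on individuals with $h(\mathcal A)\subseteq\mathcal B$.

**Proposition 2.1.** *Let $\mathsf{ans}$ be standard, let $\mathcal B$ be consistent, and let $h:\mathcal A\to\mathcal B$. Then $\mathcal A$ is consistent, $h(\mathsf{cert}(\mathcal A))\subseteq\mathsf{cert}(\mathcal B)$, and $h(\mathsf{ans}(\mathcal A))\subseteq\mathsf{ans}(\mathcal B)$.*

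*Proof.* The first two claims hold because entailment is preserved by renaming individuals and by adding facts. By soundness, no inconsistency is reported for $\mathcal A$, $h(\mathcal A)$ or $\mathcal B$. Strong faithfulness and monotonicity now give the third claim. □

A *blow-up* of $\mathcal A$ replaces each individual by one or more copies. It contains all facts obtained from a fact of $\mathcal A$ by replacing each occurrence of an individual with any of its copies. Collapsing the copies is a homomorphism to $\mathcal A$, and choosing one copy of each individual is a homomorphism from $\mathcal A$. Hence, a blow-up of a consistent ABox is consistent, its returned tuples collapse to returned tuples, and each choice of copies turns a certain answer into a certain answer.

A *pattern* is a pair $p=(\mathcal A_p,\vec a_p)$ with $\vec a_p\in\mathsf{ind}(\mathcal A_p)^k$. We let $p(\mathcal B)=\{h(\vec a_p)\mid h:\mathcal A_p\to\mathcal B\}$.

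The *product* $\mathcal A\times\mathcal B$ contains $P((a_1,b_1),\dots,(a_n,b_n))$ whenever $P(\vec a)\in\mathcal A$ and $P(\vec b)\in\mathcal B$, where pairs are treated as individuals. It maps homomorphically to both factors, so it is consistent if one factor is. A homomorphism into a product is a pair of homomorphisms into the factors. Thus, up to regrouping coordinates,
$$p(\mathcal A\times\mathcal B)=p(\mathcal A)\times p(\mathcal B).\tag{1}$$

### 2.3 Rewritings and Tests

A *UCQ rewriting* of $\mathcal Q$ w.r.t. $\mathcal T$ consists of finitely many rules that recognise the inconsistent ABoxes, and a UCQ whose evaluation over any consistent ABox yields the certain answers.

Take a rule of this UCQ and replace its variables by distinct individuals. Its body and head then form a pattern, which we call a *test* if the body is consistent. Let $\mathbf I$ be the set of tests; this is the query part of the *injective instantiation* of Cuenca Grau et al. For each consistent $\mathcal A$,
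$$\mathsf{cert}(\mathcal A)=\bigcup_{t\in\mathbf I}t(\mathcal A).\tag{2}$$
A reasoner *passes* $t$ if $\vec a_t\in\mathsf{ans}(\mathcal A_t)$, and it *fails* $t$ otherwise. If a standard reasoner passes $t$, then $t(\mathcal A)\subseteq\mathsf{ans}(\mathcal A)$ for all consistent $\mathcal A$, by Proposition 2.1.

## 3. Recall Guarantees for Incomplete Reasoners

### 3.1 Worst-Case Recall

**Definition 3.1.** *The* recall *of a standard reasoner on a consistent ABox $\mathcal A$ with $\mathsf{cert}(\mathcal A)\neq\emptyset$ is $|\mathsf{ans}(\mathcal A)|/|\mathsf{cert}(\mathcal A)|$. Its* worst-case recall *$\rho(\mathsf{ans})$ is the infimum of the recall over all such ABoxes, or $1$ if there are none.*

**Example 3.2.** Let $\mathcal T=\{R\sqsubseteq R^-\}$, which says that $R$ is symmetric. For the query $R(x,y)\to Q(x,y)$, the reverse of each pair missed by $\mathsf{rdf}$ is returned. The ABox $\{R(a,b)\}$ then shows that $\rho(\mathsf{rdf})=1/2$. For the query $R(x,y)\wedge R(y,z)\to Q(x,y,z)$, the same ABox shows that $\rho(\mathsf{rdf})=0$. ◇

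### 3.2 Unary Queries

For unary queries there is nothing between completeness and arbitrarily poor recall. This needs no rewriting.

**Proposition 3.3.** *For each TBox, unary UCQ and standard reasoner, $\rho(\mathsf{ans})\in\{0,1\}$.*

*Proof.* Assume that $a\in\mathsf{cert}(\mathcal A)\setminus\mathsf{ans}(\mathcal A)$ for a consistent $\mathcal A$. Blow up $a$ into $n$ copies. All copies are certain answers and none is returned, so the recall is at most $|\mathsf{ind}(\mathcal A)|/n$. □

Hence, a high score on the tests for an instance query, such as the scores reported for GALEN by Cuenca Grau et al. (2012, Table 11), carries no worst-case guarantee unless it equals $1$.

### 3.3 The Gap Theorem

A reasoner may fail a test and yet find most matches of that test in large ABoxes, for example by exploiting facts that the test does not contain. We show that such successes never make the difference between zero and positive recall. Only the tests that are passed matter.

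**Definition 3.4.** *A set $\mathbf P\subseteq\mathbf I$ is* dominant *if, for each consistent ABox $\mathcal A$,*
$$\max_{t\in\mathbf P}|t(\mathcal A)|=\max_{t\in\mathbf I}|t(\mathcal A)|,$$
*where the maximum of the empty set is $0$.*

**Theorem 3.5.** *Let $\mathbf I$ be the set of tests of a UCQ rewriting of $\mathcal Q$ w.r.t. $\mathcal T$. Let $\mathbf P$ be the set of tests passed by a standard reasoner $\mathsf{ans}$, and let $f=|\mathbf I\setminus\mathbf P|$.*

1. *If $\mathbf P$ is dominant, then $\rho(\mathsf{ans})\ge 1/(f+1)$.*
2. *Otherwise, $\rho(\mathsf{ans})=0$. More precisely, there exist a consistent ABox $\mathcal B$ and constants $K$ and $\theta<1$ such that the recall on $\mathcal B^m$ is at most $K\theta^m$ for all $m\ge1$.*

Since $\mathcal B^m$ has $|\mathcal B|^m$ facts, the decay in the second case is polynomial in the size of the data.

The proof of the second claim can be understood as follows. In a high power of an ABox, the pattern with the most matches outweighs all smaller patterns together. We thus need an ABox on which some test has strictly more matches than every pattern that the reasoner handles. We obtain it by multiplying a witness of nondominance with suitably chosen failed tests.

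*Proof.* (Claim 1) For consistent $\mathcal A$, the number of missed answers is at most
$$\sum_{t\in\mathbf I\setminus\mathbf P}|t(\mathcal A)|\le f\cdot\max_{t\in\mathbf P}|t(\mathcal A)|\le f\cdot|\mathsf{ans}(\mathcal A)|.$$

(Claim 2) Let $\Phi$ be the set of all patterns $p$ such that $\mathcal A_p$ is consistent and $\vec a_p\in\mathsf{ans}(\mathcal A_p)$. By Proposition 2.1, each consistent ABox $\mathcal C$ satisfies
$$\mathsf{ans}(\mathcal C)=\bigcup_{p\in\Phi}p(\mathcal C).\tag{3}$$
By soundness and (2), for each $p\in\Phi$ there is a test $t$ with $\vec a_p\in t(\mathcal A_p)$. Composing homomorphisms gives $p(\mathcal C)\subseteq t(\mathcal C)$ for all $\mathcal C$.

Let $\mathcal A$ be a consistent ABox that violates Definition 3.4. Let $M=\max_{t\in\mathbf I}|t(\mathcal A)|\ge1$ and $J=\{t\in\mathbf I\mid |t(\mathcal A)|=M\}$. All tests in $J$ are failed.

Preorder $J$ by letting $s\preceq t$ if there is a homomorphism $\mathcal A_s\to\mathcal A_t$, regardless of the distinguished tuples. Choose a minimal $t_0$, and let $J_0=\{s\in J\mid s\preceq t_0\}$. By minimality, the ABoxes of the tests in $J_0$ all map homomorphically to each other. Let $\mathcal D$ be their disjoint union. For each $t\in J_0$, there is then a homomorphism $\mathcal D\to\mathcal A_t$ that is the identity on $\mathcal A_t$.

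Let $c=\max_{t\in\mathbf I}|t(\mathcal D)|$, choose $n\ge1$ with $M^n>c(M-1)^n$, and set
$$\mathcal B=\mathcal A^n\times\mathcal D,\qquad L=\max_{t\in\mathbf I}|t(\mathcal B)|.$$
The ABox $\mathcal B$ is consistent because $\mathcal A$ is. By (1), $L\ge|t_0(\mathcal B)|\ge M^n$.

Each test $t$ with $|t(\mathcal B)|=L$ belongs to $J_0$. Indeed, tests outside $J$ have at most $c(M-1)^n$ matches in $\mathcal B$, so $t\in J$. Moreover, $t(\mathcal D)\ne\emptyset$ gives homomorphisms $\mathcal A_t\to\mathcal D\to\mathcal A_{t_0}$.

We next show that $|p(\mathcal B)|<L$ for each $p\in\Phi$. Assume otherwise, and take a test $t$ with $p(\mathcal B)\subseteq t(\mathcal B)$. Then $p(\mathcal B)=t(\mathcal B)$ has exactly $L$ elements, so $t\in J_0$. By (1), the nonempty products $p(\mathcal A^n)\times p(\mathcal D)$ and $t(\mathcal A^n)\times t(\mathcal D)$ are equal. Hence $p(\mathcal D)=t(\mathcal D)$, and this set contains $\vec a_t$. Applying the homomorphism $\mathcal D\to\mathcal A_t$ gives $\vec a_t\in p(\mathcal A_t)\subseteq\mathsf{ans}(\mathcal A_t)$. This contradicts the fact that $t$ is failed.

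Although $\Phi$ may be infinite, the sets $p(\mathcal B)$ are subsets of the finite set $\mathsf{ind}(\mathcal B)^k$. Let $K$ be the number of distinct such sets. By (1) and (3), $|\mathsf{ans}(\mathcal B^m)|\le K(L-1)^m$. By (1) and (2), $|\mathsf{cert}(\mathcal B^m)|\ge L^m$. The claim follows with $\theta=1-1/L$. □

**Example 3.6.** Let $\mathcal T=\{R\sqsubseteq R^-\}$, and let $\mathcal Q$ consist of
$$R(x_1,x_2)\wedge R(x_3,x_2)\wedge R(x_3,x_4)\wedge R(x_1,x_4)\to Q(x_1,x_2,x_3,x_4).$$
There is one test for each of the sixteen orientations of the cycle, and $\mathsf{rdf}$ passes only the one displayed. If $N$ is the adjacency matrix of $R$ in an ABox, then each test has $\operatorname{tr}(N_1N_2N_3N_4)$ matches, for some $N_i\in\{N,N^{\top}\}$. By Hölder's inequality for Schatten norms, this is at most $\operatorname{tr}(NN^\top NN^\top)$, which is the number of matches of the passed test. Hence, *every* standard reasoner that passes this one test has worst-case recall at least $1/16$. ◇

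The following example shows that it does not suffice to assume *weak* faithfulness, that is, invariance under injective renamings only.

**Example 3.7.** Let $\mathcal T=\emptyset$, let $\mathcal Q=\{R(x,y)\to Q(x),\ R(x,y)\to Q(y)\}$, and let $m\ge2$. Consider the reasoner that returns each individual with an $R$-successor, as well as all successors of each individual with at least $m$ successors. It is sound, monotonic and weakly faithful, and it fails one test. It misses at most $m-1$ answers per returned answer, and a star with $m-1$ leaves attains this bound. Its worst-case recall is thus $1/m$. ◇

### 3.4 Testing Binary Queries

Dominance refers to all ABoxes, and it is undecidable in general (Section 4.3). For binary queries, however, a few more tests suffice. We need the following form of Schur's test, where $EE'$ denotes composition from left to right and $E^-$ denotes the converse of $E$.

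**Lemma 3.8.** *Let $E\subseteq X\times Y$ and $F$ be finite binary relations with $EE^-\cup E^-E\subseteq F$. Let $\deg(x)=|\{x'\mid (x,x')\in F\}|$ and $\deg(X)=\sum_{x\in X}\deg(x)$. Then*
$$\sum_{(x,y)\in E}\frac{\deg(x)}{\deg(y)}\le\deg(X),\qquad \sum_{(x,y)\in E}\frac{\deg(y)}{\deg(x)}\le\deg(Y),$$
*and $|E|\le\sqrt{\deg(X)\deg(Y)}\le|F|$.*

*Proof.* If $(x,y)\in E$, then $(y,y')\in F$ for each $E$-successor $y'$ of $x$. Thus $\deg(y)$ is at least the number of $E$-successors of $x$. The terms of the first sum with a fixed $x$ therefore add up to at most $\deg(x)$. The second sum is symmetric. The bound on $|E|$ follows from these two by the Cauchy–Schwarz inequality, and all degrees together add up to $|F|$. □

For an individual $c$ of $\mathcal A$, let $\mathcal A^{(c)}$ be the union of $\mathcal A$ with a copy in which each individual $e\ne c$ is renamed to a fresh $e'$. This ABox maps homomorphically to $\mathcal A$.

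**Definition 3.9.** *A failed test $(\mathcal A,(a,b))$ is* compensated *if one of the following holds:*

1. *$a=b$, and $a$ occurs in some pair in $\mathsf{ans}(\mathcal A)$;*
2. *$a\neq b$ and $(b,a)\in\mathsf{ans}(\mathcal A)$;*
3. *$a\ne b$, $(a,a')\in\mathsf{ans}(\mathcal A^{(b)})$, and $(b,b')\in\mathsf{ans}(\mathcal A^{(a)})$.*

**Theorem 3.10.** *Let $\mathcal Q$ be a binary UCQ with a UCQ rewriting w.r.t. $\mathcal T$, and let $\mathsf{ans}$ be a standard reasoner that fails $f$ tests. If all failed tests are compensated, then $\rho(\mathsf{ans})\ge1/(f+1)$. Otherwise, $\rho(\mathsf{ans})=0$.*

*Proof.* Let $t=(\mathcal A,(a,b))$ be compensated, let $\mathcal B$ be consistent, and set $E=t(\mathcal B)$ and $F=\mathsf{ans}(\mathcal B)$. For the first claim it suffices to show that $|E|\le|F|$. We use Proposition 2.1 in each of the three cases of Definition 3.9.

- In Case 1, each $(x,x)\in E$ yields a pair in $F$ that has $x$ in a fixed position. Distinct $x$ yield distinct pairs.
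- In Case 2, $E^-\subseteq F$.
- In Case 3, two homomorphisms $\mathcal A\to\mathcal B$ that agree on $b$ combine into a homomorphism $\mathcal A^{(b)}\to\mathcal B$. Hence $EE^-\subseteq F$, and symmetrically $E^-E\subseteq F$. Lemma 3.8 applies.

Now let $t$ be failed and not compensated. If $a=b$, blow up $a$ into $n$ copies. There are at least $n$ certain answers, but no returned pair contains a copy of $a$. Hence $\rho(\mathsf{ans})=0$.

If $a\ne b$, then neither $(a,b)$ nor $(b,a)$ is returned on $\mathcal A$. By symmetry, we may assume that $(a,a')\notin\mathsf{ans}(\mathcal A^{(b)})$. Let $\mathcal S$ consist of $m^2$ copies of $\mathcal A$ that share only $b$, and let $a_1,\dots,a_{m^2}$ be the copies of $a$. Then $\mathcal S$ maps homomorphically to $\mathcal A$. For $i\ne j$, it also maps to $\mathcal A^{(b)}$ with $a_i\mapsto a$ and $a_j\mapsto a'$. Thus, on $\mathcal S$, all pairs $(a_i,b)$ are certain, but no pair $(a_i,b)$, $(b,a_i)$, or $(a_i,a_j)$ with $i\neq j$ is returned.

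Blow up each $a_i$ into $n$ copies and $b$ into $mn$ copies. There are now at least $m^3n^2$ certain answers. A returned pair either consists of two copies of the same $a_i$, or consists of two copies of $b$, or contains an individual that was not blown up. For fixed $m$, at most $2m^2n^2+O(n)$ pairs are therefore returned. Letting $n\to\infty$ gives $\rho(\mathsf{ans})\le2/m$, and $m$ is arbitrary. □

## 4. Estimating the Recall of Incomplete Reasoners

We now ask how precisely the recall can be determined. Throughout this section, the TBox is
$$\mathcal T_0=\{A\sqsubseteq B\}.$$
All ABoxes are consistent with $\mathcal T_0$. In our queries, $B$ occurs at most once per rule. A UCQ rewriting is thus obtained by adding, for each rule containing $B$, a copy with $A$ in its place.

For roles $R_1,\dots,R_d$, a walk in an ABox may traverse $R_i$-facts in either direction. It *spells* a word over the letters $r_i^{\pm1}$. We write $W_u(x,y)$ for the conjunction of atoms describing a walk from $x$ to $y$ that spells a nonempty word $u$, with fresh interior variables. Both constructions for binary queries use the following rules, for $1\le i\le d$:
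$$R_i(x,z)\wedge R_i(y,z)\to Q(x,y),\qquad R_i(z,x)\wedge R_i(z,y)\to Q(x,y).\tag{4}$$
They ensure that Lemma 3.8 applies whenever $E$ is a set of $R_i$-edges and $F$ contains the answers to (4).

### 4.1 The Limits of Testing

The bound in Theorem 3.5 is tight. Moreover, it can be the best bound that testing is able to establish, even for a reasoner whose recall is much higher.

**Theorem 4.1.** *For each $d\ge1$, there are a binary UCQ and standard first-order reproducible reasoners $\mathsf{ans}_1,\mathsf{ans}_2,\dots,\mathsf{ans}_\infty$ with the following properties w.r.t. $\mathcal T_0$.*

1. *All of them fail the same $d$ tests and pass the others.*
2. *$\rho(\mathsf{ans}_n)=1/(d+1)$ for each finite $n$.*
3. *$\rho(\mathsf{ans}_\infty)\ge1/(1+\sqrt{2d})$.*
4. *For each finite set of ABoxes, some $\mathsf{ans}_n$ with finite $n$ agrees with $\mathsf{ans}_\infty$ on these ABoxes, for all queries and TBoxes.*

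Thus, no tester that makes finitely many calls, adaptively or not, can certify more than $1/(d+1)$ for $\mathsf{ans}_\infty$. The ratio between the true recall and this bound is unbounded as $d$ grows.

The idea is that poor recall requires the $R_i$ to behave like permutations. This is impossible on finite parts of the Cayley graph of a free group, but it is possible on finite graphs without short cycles. The estimate for Property 3 is a standard argument for bounds of the kind due to Kesten (1959).

*Proof.* The query consists of (4) and the rules $R_i(x,y)\wedge B(z)\to Q(x,y)$ for $1\le i\le d$.

Let $\Gamma$ be the free group on $r_1,\dots,r_d$. Call a closed walk *essential* if the word it spells is nontrivial in $\Gamma$. An ABox has no essential closed walk if and only if there is a map $g$ from its individuals to $\Gamma$ such that $g(y)=g(x)r_i$ for each fact $R_i(x,y)$. This can be decided by defining $g$ along a spanning forest and checking the remaining facts.

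If the input TBox contains $\mathcal T_0$, then $\mathsf{ans}_n$ computes certain answers w.r.t. the rules $W_u(z,z)\wedge A(x)\to B(x)$, for all words $u$ of length at most $n$ that are nontrivial in $\Gamma$. Otherwise, it behaves like $\mathsf{rdf}$. In other words, it applies the axiom exactly when the ABox has an essential closed walk of length at most $n$. These reasoners are computable, sound and first-order reproducible, also for $n=\infty$.

(Properties 1 and 4) The failed tests are those with ABox $\{R_i(a,b),A(c)\}$. For Property 4, choose $n$ so large that each of the given ABoxes that has an essential closed walk has one of length at most $n$.

(Property 2) The failed tests are compensated because of (4), so $\rho(\mathsf{ans}_n)\ge1/(d+1)$. Free groups are residually finite. Hence $\Gamma$ has a finite quotient $G$ in which all nontrivial words of length at most $\max(n,2)$ remain nontrivial. Take the ABox that consists of one fact $A(c)$ and all facts $R_i(x,xr_i)$ for $x\in G$. The reasoner returns only the $|G|$ pairs $(x,x)$, and it misses $d|G|$ other pairs.

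(Property 3) If an ABox has an essential closed walk, then $\mathsf{ans}_\infty$ misses nothing. Otherwise, take $g$ as above, let $F$ be the set of returned pairs, and define $\deg$ as in Lemma 3.8. For each of the $2d$ letters $s$, let $X_s$ be the set of individuals $x$ such that the reduced word $g(x)$ ends in $s$. These sets are disjoint.

Each fact $R_i(x,y)$ satisfies $x\in X_{r_i^{-1}}$ or $y\in X_{r_i}$. Apply Lemma 3.8 to each of the resulting $2d$ sets of edges, and then apply the Cauchy–Schwarz inequality. The number of edges is at most
$$\sum_s\sqrt{\deg(X_s)\,|F|}\le\sqrt{2d}\,|F|.$$
Each missed answer is an edge, so the claim follows. □

### 4.2 Computing the Recall for Binary Queries

One may hope to do better when the reasoner is known. We show that the recall is uncomputable even for $\mathsf{rdf}$, and even on binary queries for which it is known to be positive.

An *action* is a nonempty finite set with $d$ permutations $r_1,\dots,r_d$. We write $x\cdot u$ for the result of applying a word $u$ to a point $x$ from left to right. Given a finite set $K$ of words and a family $\mathbf D$ of subsets of $K$, a point $x$ is *good* if $\{u\in K\mid x\cdot u=x\}\in\mathbf D$.

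**Theorem 4.2** (Bowen, Chapman, Lubotzky, & Vidick, 2024, Theorems 7.3 and 7.4; Bowen, Chapman, & Vidick, 2024). *From a Turing machine $M$, one can compute $d\ge1$, $K$, $\mathbf D$, and a rational $\lambda\in(0,1]$ with the following properties. If $M$ halts, then all points of some action are good. Otherwise, in each action, at least a fraction $\lambda$ of the points are not good.*

The original is stated for a probability distribution over finitely many challenges, each of which inspects finitely many words. To obtain the form above, let $K$ collect these words, and let $\mathbf D$ consist of the subsets that pass all challenges of positive probability.

We can assume that $K$ does not contain the empty word. We can also assume that, if $M$ halts, the action can be chosen so that
$$x,\ x\cdot r_1,\ \dots,\ x\cdot r_d\ \text{ are distinct for each point }x.\tag{5}$$
To see this, replace each generator $r_j$ in $K$ by a product $b_jc_j$ of two new generators. An action of the new generators induces an action of the old ones with the same good points. Conversely, an action of the $d$ old generators on $X$ yields an action on $X\times\mathbb Z_{2d+1}$, given by
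$$(x,i)\cdot b_j=(x\cdot r_j,\ i+j),\qquad (x,i)\cdot c_j=(x,\ i-j).$$
This action satisfies (5), and $(x,i)$ is good whenever $x$ is. We continue to write $r_1,\dots,r_d$ for the generators.

**Theorem 4.3.** *From a Turing machine $M$, one can compute a binary UCQ $\mathcal Q_M$ over unary and binary predicates, an integer $d\ge 1$, and a rational $\eta\in(0,1)$ such that, for $\mathcal Q_M$ and $\mathcal T_0$,*
$$\rho(\mathsf{rdf})=\frac1{d+1}\ \text{ if $M$ halts},\qquad \rho(\mathsf{rdf})\ge\frac1{d+1-\eta}\ \text{ otherwise.}$$
*Consequently, no algorithm, given a binary UCQ and a rational $\varepsilon>0$, approximates $\rho(\mathsf{rdf})$ within $\varepsilon$.*

The difficulty lies in the second case. Roles in an ABox need not be functional, and their degrees can vary widely, so we must extract permutations from an arbitrary ABox with poor recall. We first select a random set of individuals on which the roles are partial injections, as in the Caro–Wei argument for independent sets (see Alon & Spencer, 2016). We then compensate for the varying degrees by slicing into levels, as in Namioka's (1964) construction of Følner sets.

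*Proof.* Take $d$, $K$, $\mathbf D$ and $\lambda$ as above, and let
$$\ell=1+\sum_{u\in K}|u|,\qquad \eta=\Big(\frac{\lambda}{4d\ell}\Big)^2.$$
Introduce a unary predicate $U_D$ for each $D\in\mathbf D$. The query $\mathcal Q_M$ consists of (4) and the following rules, for all $D\in\mathbf D$ and $1\le i\le d$:
$$U_D(x)\wedge W_u(x,y)\to Q(x,y),\quad U_D(x)\wedge W_u(x,y)\to Q(y,x)\qquad(u\in D)\tag{6}$$
$$U_D(z)\wedge W_u(z,z)\wedge R_i(x,y)\to Q(x,y)\qquad(u\in K\setminus D)\tag{7}$$
$$U_D(x)\wedge R_i(x,y)\wedge B(z)\to Q(x,y).\tag{8}$$

Consider an arbitrary ABox. Let $V$ be the set of endpoints of its $R_i$-facts, and let $F$ be the set of answers to (4) and (6). Then $F$ is a reflexive and symmetric relation on $V$, and all its pairs are returned. Define $\deg$ from $F$. Let $E_i$ be the set of pairs $(x,y)\notin F$ such that the ABox contains $R_i(x,y)$ and some fact $U_D(x)$.

Only (8) can produce missed answers, so all of them lie in $\bigcup_iE_i$. By Lemma 3.8, $|E_i|\le|F|$ for each $i$. Hence $\rho(\mathsf{rdf})\ge1/(d+1)$.

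*Assume that $M$ halts.* Take an action on a set $X$ that satisfies (5) and has only good points. Form the ABox with one fact $A(c)$, all facts $R_i(x,x\cdot r_i)$, and the fact $U_D(x)$ for each $x$, where $D=\{u\in K\mid x\cdot u=x\}$. Rules (4) and (6) yield exactly the pairs $(x,x)$. Rules (7) and (8) have no match in this ABox. Under $\mathcal T_0$, rule (8) yields $d|X|$ further certain answers. The recall is thus $1/(d+1)$.

*Assume that $M$ does not halt,* and suppose that the recall on some ABox is below $1/(d+1-\eta)$. Then $\sum_i|E_i|>(d-\eta)|F|$. Since each $|E_i|\le|F|$, we have $F\neq\emptyset$ and
$$|E_i|>(1-\eta)|F|\quad\text{for each }i.\tag{9}$$
No rule (7) has a match. Indeed, a match would make the reasoner return all edges of all the roles $R_i$, and nothing would be missed. We construct an action that contradicts Theorem 4.2.

*Step 1: partial permutations.* Give the elements of $V$ independent uniform priorities in $[0,1]$. These are almost surely distinct. Let $Z$ be the set of those $x$ whose priority exceeds that of every other $F$-neighbour of $x$. Then $Z$ is nonempty, no two distinct elements of $Z$ are $F$-related, and $\Pr[x\in Z]=1/\deg(x)$. Let
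$$\Omega=\{(x,j)\mid x\in Z,\ 1\le j\le\deg(x)^2\}.$$
Its expected size is $\sum_{x\in V}\deg(x)=|F|$.

Let $\sigma_i$ map $(x,j)$ to $(y,j)$ whenever both lie in $\Omega$ and $(x,y)\in E_i$. By (4), any two $E_i$-successors of an individual are $F$-related, and so are any two $E_i$-predecessors. Hence $\sigma_i$ is a partial injection on $\Omega$.

*Step 2: the $\sigma_i$ are almost total.* Let $(x,y)\in E_i$. Then $x$ and $y$ are distinct and not $F$-related. Condition on their priorities $p$ and $q$. Each other neighbour of $x$ lies below $p$ with probability $p$, and similarly for $y$. A common neighbour lies below both with probability $\min(p,q)\ge pq$. Therefore
$$\Pr[x,y\in Z]\ge\int_0^1\!\!\int_0^1p^{\deg(x)-1}q^{\deg(y)-1}\,dp\,dq=\frac1{\deg(x)\deg(y)}.$$
If $x,y\in Z$, this pair contributes $\min(\deg(x),\deg(y))^2$ points to the domain of $\sigma_i$. Let $\alpha_{xy}\le1$ be the ratio of the smaller of the two degrees to the larger. Then
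$$\mathbb E\,|\mathsf{dom}(\sigma_i)|\ge\sum_{(x,y)\in E_i}\alpha_{xy}.$$
For $0<\alpha\le1$ we have $(1-\alpha)^2\le\alpha+1/\alpha-2$. Lemma 3.8 and (9) thus give
$$\sum_{(x,y)\in E_i}(1-\alpha_{xy})^2\le2|F|-2|E_i|\le2\eta|F|.$$
By the Cauchy–Schwarz inequality and $|E_i|\le|F|$, the sum of the terms $1-\alpha_{xy}$ is at most $\sqrt{2\eta}\,|F|$. Hence
$$\mathbb E\,|\mathsf{dom}(\sigma_i)|\ge(1-\eta-\sqrt{2\eta})|F|\ge(1-3\sqrt\eta)\,\mathbb E|\Omega|.$$
Let $\Delta=\sum_i(|\Omega|-|\mathsf{dom}(\sigma_i)|)$. By linearity of expectation, we can fix distinct priorities for which $\Delta\le3d\sqrt\eta\,|\Omega|$.

*Step 3: most points are good.* Each $\sigma_i$ and each $\sigma_i^{-1}$ is undefined on at most $\Delta$ points. As these maps are injective, the partial map given by a word $u$ is undefined on at most $|u|\Delta$ points. So, for all but at most $\ell\Delta$ points $(x,j)$, the map $\sigma_1$ and the partial maps of all words in $K$ are defined.

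Extend each $\sigma_i$ arbitrarily to a permutation of $\Omega$, and consider such a point $(x,j)$. Since $\sigma_1$ was defined on it, the ABox contains $U_D(x)$ for some $D\in\mathbf D$. For $u\in K$, we have $(x,j)\cdot u=(y,j)$ for some $y\in Z$ such that $W_u(x,y)$ holds in the ABox. There are two possibilities.

- If $u\in D$, then $(x,y)\in F$ by (6). As $x,y\in Z$, this gives $y=x$.
- If $u\notin D$, then $y\ne x$, since otherwise a rule (7) would have a match.

Hence $(x,j)$ is good. The fraction of points that are not good is therefore at most $3d\ell\sqrt\eta<\lambda$, contradicting Theorem 4.2.

Finally, the two bounds in the theorem differ by a computable positive amount, so an approximation algorithm would decide whether $M$ halts. □

The complexity can equally be placed in the ontology. Replace $Q$ by a fresh role $P$ in the rules of $\mathcal Q_M$, and add these rules to $\mathcal T_0$. Use the atomic query $P(x,y)\to Q(x,y)$ and the reasoner that drops only the axiom $A\sqsubseteq B$. Facts about $P$ in the ABox only add returned pairs, so the same proof applies.

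### 4.3 Queries of Unbounded Arity

For binary queries, the existence of a guarantee is decidable although its value is uncomputable. Without a bound on the arity, existence is undecidable as well.

Write $\hom(q,\mathcal A)$ for the number of satisfying assignments of a constant-free conjunction of atoms $q$ in $\mathcal A$. We use the following result: it is undecidable whether $\hom(q_1,\mathcal A)\le\hom(q_2,\mathcal A)$ for all finite sets of facts $\mathcal A$ (arXiv:2612.24918, Theorem 1; see also Konstantinidis et al., 2026).

**Corollary 4.4.** *Given a UCQ with two rules, it is undecidable whether $\rho(\mathsf{rdf})=0$ or $\rho(\mathsf{rdf})\ge1/2$ w.r.t. $\mathcal T_0$, even under the promise that one of the two holds.*

*Proof.* We may assume that $q_1$ and $q_2$ each contain a variable and use neither $A$ nor $B$. Let $\vec x$ and $\vec y$ list all their respective variables, padded to equal length by repetition. Take the rules $q_1\wedge B(z)\to Q(\vec x)$ and $q_2\to Q(\vec y)$, with $z$ fresh.

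On each ABox $\mathcal A$, the reasoner misses at most $\hom(q_1,\mathcal A)$ answers and returns at least $\hom(q_2,\mathcal A)$. So, if the inequality always holds, then $\rho(\mathsf{rdf})\ge1/2$.

Otherwise, take a counterexample $\mathcal A$ that uses neither $A$ nor $B$. On $\mathcal A^n\cup\{A(c)\}$, the recall is at most $(\hom(q_2,\mathcal A)/\hom(q_1,\mathcal A))^n$, which tends to $0$. □

## 5. Conclusion

For standard reasoners and individual-free UCQ-rewritable inputs, the tests designed to certify completeness also determine whether any fixed share of the answers is guaranteed. When one is, the number of failures gives a tight lower bound on it. For binary queries, we can decide by testing whether a guarantee exists, but its value can in general neither be measured by testing nor computed.

Three questions remain open. We do not know whether dominance is decidable for ternary queries. We do not know whether the recall of $\mathsf{rdf}$ on binary queries can be computed up to a constant factor, since the gap in Theorem 4.3 depends on the machine. Finally, except for Proposition 3.3, our results concern UCQ-rewritable inputs, and it would be useful to identify the recursive ontologies for which positive recall can be certified by finitely many tests.

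## References

Alon, N., & Spencer, J. H. (2016). *The Probabilistic Method* (4th edition). Wiley.

Bowen, L., Chapman, M., Lubotzky, A., & Vidick, T. (2024). The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M., & Vidick, T. (2024). The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

Cuenca Grau, B., Motik, B., Stoilos, G., & Horrocks, I. (2012). Completeness guarantees for incomplete ontology reasoners: Theory and practice. *Journal of Artificial Intelligence Research*, 43, 419–476. arXiv:1401.4604.

Ioannidis, Y. E., & Ramakrishnan, R. (1995). Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 20(3), 288–324.

Kesten, H. (1959). Symmetric random walks on groups. *Transactions of the American Mathematical Society*, 92, 336–354.

Konstantinidis, G., Li, X., & Mogavero, F. (2026). Diophantus strikes back: Undecidability of bag containment. arXiv:2612.33121.

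Kopparty, S., & Rossman, B. (2011). The homomorphism domination exponent. *European Journal of Combinatorics*, 32(7), 1097–1114.

Marcinkowski, J., & Ostropolski-Nalewaja, P. (2025). Bag semantics query containment: The CQ vs. UCQ case and other stories. arXiv:2503.07219.

Namioka, I. (1964). Følner's conditions for amenable semi-groups. *Mathematica Scandinavica*, 15, 18–28.

Rudolph, S., Tserendorj, T., & Hitzler, P. (2008). What is approximate reasoning? In *Proceedings of RR 2008*.

Stoilos, G., Cuenca Grau, B., & Horrocks, I. (2010). How incomplete is your Semantic Web reasoner? In *Proceedings of AAAI 2010*.

*Undecidability of bag query containment and unconditional linear information inequalities* (2026). arXiv:2612.24918.

Zhou, Y., Cuenca Grau, B., Nenov, Y., Kaminski, M., & Horrocks, I. (2015). PAGOdA: Pay-as-you-go ontology query answering using a datalog reasoner. *Journal of Artificial Intelligence Research*, 54, 309–367.
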